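# The Update–Query Tradeoff of RACE Sketches for Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RACE sketch of Coleman and Shrivastava estimates a kernel density from an array of counters. To resolve densities as small as $\mu$, every update and every query touches $\Theta(1/\mu)$ counters. We ask how small the update cost $U$ and the query cost $Q$ can be when they may differ. We answer this for sketches with nonnegative increments and read-out weights, and for every decaying radial kernel that is positive definite in all dimensions under the Euclidean or Manhattan norm. The answer is governed by the steepest slope $S$ of the kernel on a log–log plot, down to level $\mu$. Up to lower-order terms and a factor $\log(1/\mu)$ in the costs, the optimal tradeoff is $\ln U\cdot\ln Q=S^2$. RACE lies on this curve for the Laplacian kernel. It can be improved quadratically for high powers of the angular kernel and exponentially for the $p$-stable kernels. The lower bound follows from a two-set inequality for reversible Markov chains.

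## 1 Introduction

The kernel density of an $N$-point dataset $\mathcal D\subset\mathbb R^d$ at a query $q$ is $K(q)=\frac1N\sum_{x\in\mathcal D}k(x,q)$. RACE [CS19] estimates it without keeping any data points. It hashes each point to one counter in each of $L$ rows, using a locality sensitive hash (LSH), and answers a query by averaging the counters to which the query hashes.

Coleman and Shrivastava discuss how memory trades against computation in this design. Their single parameter $L$ sets the cost of both updates and queries, although the two may occur at very different rates. Could a query read many counters so that an update writes few, or the reverse? Could both be cheaper?

**Formal Description of the Counter Sketch Framework.** A *counter sketch* is a random pair of maps $u,v$, chosen independently of the data, from $\mathbb R^d$ to finitely supported nonnegative vectors. It stores $A=\sum_{x\in\mathcal D}u(x)$ and returns $\widehat K(q)=\langle A,v(q)\rangle/N$. It has *update cost* $U\ge1$ and *query cost* $Q\ge1$ if, for every $x$ and $q$, the expected numbers of nonzero entries in $u(x)$ and $v(q)$ are at most $U$ and $Q$. It is *$(\epsilon,\mu)$-accurate* if, for every finite multiset $\mathcal D$ and every $q$,

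$$\Pr\big[\,|\widehat K(q)-K(q)|\le\epsilon\,(K(q)+\mu)\,\big]\ge0.9 .$$

Throughout, $0<\epsilon\le1/4$ and $0<\mu<1$. Queries of density at least $\mu$ get relative error $2\epsilon$, and a median of independent copies reduces the failure probability.

Write $k(x,q)=f(t)$, where $t=t(x,q)$ is either $\|x-q\|_2^2$ or $\|x-q\|_1$. Define the *steepness*

$$S=\max_{t>0}\ \frac{-t f'(t)}{f(t)+\mu}.$$

For every fixed $\epsilon$ and $\rho>0$, we construct an accurate sketch (Theorem 2) with

$$U\le e^{\rho S+O(1+S^{0.9})}\ln(2/\mu),\qquad Q\le e^{S/\rho+O(1+S^{0.9})}\ln(2/\mu).$$

Conversely, in high dimension every accurate sketch satisfies (Theorem 4)

$$\big(\sqrt{\ln U}+5\big)\big(\sqrt{\ln Q}+5\big)\ge S,$$

however much memory it uses. When $S\gg\ln\ln(1/\mu)$, the bounds meet on the curve $\ln U\cdot\ln Q=(1+o(1))S^2$.

### 1.1 Applications

**Unbalanced Workloads.** A sensor may insert points constantly and be queried rarely. For the kernel $e^{-\|x-q\|_2}$, our sketch keeps the query exponent of RACE and lowers the update cost from $1/\mu$ to $\mu^{-1/4-o(1)}$. A summary that is built once and queried often can make the opposite choice.

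**Weighted Kernel Sums.** We bound the expected error for each pair $(x,q)$ separately. The same maps therefore estimate sums $\sum_x w_xk(x,q)$ with signed weights, as in kernel classifiers, with expected error at most $\epsilon\sum_x|w_x|(k(x,q)+\mu)$.

### 1.2 Related Work

| Method | Kernels | Update cost | Query cost |
|---|---|---|---|
| Fourier features [RR07] | Shift invariant | $O(\mu^{-2})$ | $O(\mu^{-2})$ |
| RACE [CS19] | LSH kernels | $\Theta(\mu^{-1})$ | $\Theta(\mu^{-1})$ |
| This work (optimal exponents) | Gaussian, Laplacian | $\mu^{-\rho-o(1)}$ | $\mu^{-1/\rho-o(1)}$ |
| This work (optimal exponents) | Euclidean exponential, high angular powers | $\mu^{-\rho/2-o(1)}$ | $\mu^{-1/(2\rho)-o(1)}$ |
| This work | $p$-stable, fixed power | $O(\log\frac1\mu)$ | $O(\log\frac1\mu)$ |

*Table 1: Counters touched by sketches with a linear read-out, for fixed $\epsilon$ and any fixed $\rho>0$. Fourier features use signed weights.*

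**Linear Read-outs.** Random binning [RR07] and weighted LSH [KNRVZ20] use the same features for data and queries. Wagner, Naamad and Mishra [WNM23] study general pairs of sparse maps, with additive error, under the name locality sensitive quantization. Our model is a nonnegative, relative-error version of theirs. Gorodissky and Wagner [GW26] give exact hashes for exponential kernels on bounded regions, which extends RACE to them at the cost in Table 1. We know of no earlier characterization of the update–query tradeoff.

**Sampling.** Structures that store points and evaluate the kernel on them can be faster. They reach query time about $\mu^{-1/2}$ [ChS17] and smaller powers [CKNS20], and polylogarithmic time for polynomially decaying kernels [BCIS18]. Their answers are not linear functions of a stored array, and we do not improve on them. Combining hashes at several scales, as we do, appears in [BCIS18, ChS19].

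**Near Neighbor Search.** Our construction borrows multi-probe queries [LJWCL07], low-dimensional projections [AI06], trees of filters [CP17, ALRW17] and sampling from a shared Poisson process [LE18].

**Lower Bounds.** O'Donnell, Wu and Zhou [OWZ14] bound symmetric LSH using log-convexity of noise stability. Sağlam [Sağ18] proves a related inequality for two different sets. In our argument it would give only $UQ\ge e^{2S-o(S)}$. Theorem 3 replaces its arithmetic mean by a geometric mean, in continuous time. The entropy differentiated in our proof is standard in the study of Schrödinger bridges [Léo17, CT21].

## 2 Background

### 2.1 Radial Kernels

We consider profiles

$$f(t)=\int_0^\infty e^{-at}\,\nu(da),\tag{1}$$

where $\nu$ is a probability measure on $(0,\infty)$. These are exactly the continuous profiles with $f(0)=1$ and $f(\infty)=0$ that are positive definite in every dimension. This is due to Schoenberg [Sch38] for $t=\|x-q\|_2^2$, and to Bretagnolle, Dacunha-Castelle and Krivine [BDK66] for $t=\|x-q\|_1$. The class contains the $p$-stable LSH kernels used in [CS19] and their integer powers.

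Put $g=f+\mu$. It is log-convex by Hölder's inequality. The maximum defining $S$ is attained, because $-tf'(t)$ tends to zero at $0$ and at $\infty$.

For either distance there is a random function $\Gamma$ with

$$\Gamma(x)-\Gamma(q)\sim\mathcal N\big(0,t(x,q)\big).$$

In the Euclidean case it is a Gaussian projection. In the Manhattan case it is a sum of independent two-sided Brownian motions, one evaluated at each coordinate.

Running times assume real arithmetic and fully random hash functions. One evaluation of $\Gamma$ then takes time $O(d)$. In the Manhattan case, Lévy's midpoint construction multiplies this by the number of bits per coordinate.

### 2.2 Repeated Array-of-Counts Estimator (RACE)

Suppose $k$ is the collision probability of a hash family. RACE is the counter sketch in which $u(x)$ indicates the buckets of $x$ under $L$ independent hashes and $v=u/L$. Each row gives an estimate in $[0,1]$ with mean $K(q)$, so $L=O(1/(\epsilon^2\mu))$ suffices by Chebyshev's inequality. A one-point dataset with $k(x,q)=\mu$ requires a collision in some row, so $L\ge0.9/\mu$ is necessary.

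### 2.3 Poisson Processes

We use the Mecke formula [LP17, Chapter 4] in the following form. For a Poisson process with intensity $\Lambda$, the expected sum of a nonnegative function over its points is the integral of that function against $\Lambda$. For a sum over ordered pairs of distinct points, it is the integral against $\Lambda\otimes\Lambda$.

## 3 Kernel Density Estimation with Multi-Probe RACE

We first describe one row for the kernel $e^{-t}$, intended for distances $t\le T$. Fix $\rho\in(0,1]$ and set

$$\gamma=\frac{\rho}{1+\rho},\qquad\lambda=\gamma(1-\gamma),\qquad\Delta=\frac{1-2\gamma}{\lambda}=\frac1\rho-\rho .$$

Note that $\gamma\Delta=1-\rho$. The remaining parameters are

$$n=\lceil T^{8/7}\rceil,\quad D=2\lceil T^{6/7}\ln T\rceil,\quad m=nD/2,\quad W=n^{1/4},\quad H=n^{3/4}\ln T.$$

Thus $m\ge T^2\ln T$, while $H$ and $D\ln T$ are $O(T^{0.9})$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^D$.

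> **Algorithm 1: One row of the sketch**
>
> **Projections.** For $i=1,\dots,n$, map $x$ to $x_i\in\mathbb R^D$, using an independent copy of $\Gamma/\sqrt{\lambda m}$ for every coordinate.
>
> **Tree.** The counters are the leaves of a tree of depth $n$. The children of each node are the points $(z,y)$ of an independent Poisson process on $\mathbb R^D\times\mathbb R$ with intensity $e^y\,dz\,dy/(2W)$. Along a path $(z_1,y_1),(z_2,y_2),\dots$, define
> $$\xi_i(x)=\ln\varphi(z_i-x_i)-y_i,\qquad s_i(x)=\xi_1(x)+\dots+\xi_i(x).$$
>
> **Online update.** Search from the root, entering a child at depth $i$ exactly when
> $$|\xi_i(x)|\le W,\qquad|s_i(x)|\le H,\qquad\|z_i-x_i\|_2\le T^2.$$
> Add $e^{(1-\gamma)s_n(x)}$ to the counter of each leaf reached.
>
> **Online query.** Search from the root, entering a child at depth $i$ exactly when
> $$|\xi_i(q)|\le W+1,\qquad-\Delta T-2H\le s_i(q)\le2H,\qquad\|z_i-q_i\|_2\le T^2.$$
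> Return $\frac1N\sum e^{\gamma s_n(q)}A[\text{leaf}]$, summed over the leaves reached.

**Intuition.** The row samples Chernoff's identity

$$\varphi(z-x_i)^{1-\gamma}\varphi(z-q_i)^{\gamma}=e^{-\lambda\|x_i-q_i\|_2^2/2}\;\varphi\big(z-(1-\gamma)x_i-\gamma q_i\big).\tag{2}$$

The data point and the query meet a fraction $\gamma$ of the way from the former to the latter. For small $\gamma$, the update writes to a few nearby counters and the query searches widely. The tree lets both find their counters through a sequence of low-dimensional searches.

## 4 Theory

Section 4.1 analyzes Algorithm 1, and Section 4.2 extends it to all profiles (1). Section 4.3 proves the lower bound, and Section 4.4 evaluates both bounds on standard kernels.

### 4.1 Multi-Probe RACE for the Gaussian and Laplacian Kernels

Let $\kappa(t)=(1+t/m)^{-m}$. Then $e^{-t}\le\kappa(t)\le e^{-t+t^2/(2m)}$.

**Theorem 1 (Single-Scale Estimator).** *Fix $\rho\in(0,1]$ and $\eta>0$, and let $T$ be sufficiently large. Average $L=\lceil e^{\rho T+4H}\rceil$ independent rows. For any $x,q$, write $t=t(x,q)$ and $Z=\langle u(x),v(q)\rangle$. Then:*

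1. *$\mathbb E Z\le\kappa(t)$.*
2. *If $t\le T$, then $\mathbb E|Z-e^{-t}|\le\eta e^{-t}$.*
3. *The costs are $U\le e^{\rho T+O(T^{0.9})}$ and $Q\le e^{T/\rho+O(T^{0.9})}$. The expected running times obey the same bounds, multiplied by the time to evaluate $\Gamma$.*

*Proof.* All asymptotic statements are for $T\to\infty$ with $\rho$ fixed.

*Cost.* The intensity multiplied by $e^{\xi_i(x)}$ is $\varphi(z-x_i)\,dz\,dy/(2W)$. Its integral over $|\xi_i(x)|\le W$ is $1$. By the Mecke formula at each level, the expected sum of $e^{s_i(x)}$ over the nodes entered at depth $i$ is at most $1$. Each term is at least $e^{-H}$, so an update enters at most $e^H$ nodes per level in expectation.

For a query, the corresponding sum has expectation at most $(1+1/W)^n\le e^H$. Each term is at least $e^{-\Delta T-2H}$, giving at most $e^{\Delta T+3H}$ nodes per level. Multiplying by $L$ gives the bounds on $U$ and $Q$.

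Since $\varphi\le1$, every child entered has $y\le W+1$. Its $z$ lies in one of at most $(2T^2+2)^D$ unit cubes. Each cube holds at most $e^{W+1}$ such points in expectation, and we generate them by hashing the pair (node, cube). The expected work per entered node is therefore $e^{O(T^{0.9})}$.

*Mean.* Consider one row. Give a node at depth $i$ the weight $e^{(1-\gamma)s_i(x)+\gamma s_i(q)}$ if $|\xi_j(x)|\le W$ for all $j\le i$, and weight zero otherwise. The row's estimate $Y$ is the total weight of the leaves reached by both searches. Let $Y^+\ge Y$ be the total weight of all leaves.

Put $\tau_i=\lambda\|x_i-q_i\|_2^2/2$. These are independent with law $\frac{t}{2m}\chi_D^2$. By (2), the intensity at level $i$ multiplied by that level's weight factor is

$$e^{-\tau_i}\;\varphi\big(z-(1-\gamma)x_i-\gamma q_i\big)\,dz\;\frac{\mathbf 1[\,|\xi_i(x)|\le W\,]}{2W}\,dy .\tag{3}$$

This measure has mass $e^{-\tau_i}$. Hence $\mathbb EY^+=\mathbb Ee^{-\sum_i\tau_i}=\kappa(t)$, which proves part 1.

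*Typical leaves.* Now let $t\le T$. For an event $E$ determined by the projections and one path, define $\Pr^*[E]$ as the expected weight of the leaves satisfying $E$, divided by $\kappa(t)$. By (3), the levels are independent under $\Pr^*$, and:

- $\tau_i\sim\frac{t^*}{2m}\chi^2_D$, where $t^*=t/(1+t/m)\in[t-1,t]$. Its mean is $t^*/n$.
- Given the projections, $z_i$ is Gaussian with mean $(1-\gamma)x_i+\gamma q_i$ and identity covariance.
- $\xi_i(x)$ is uniform on $[-W,W]$.

It follows that, given $\tau_i$, the difference $\ell_i=\xi_i(x)-\xi_i(q)$ has law $\mathcal N(\Delta\tau_i,\,2\tau_i/\lambda)$.

Call a leaf *typical* if, for all $0\le i\le n$,

$$|s_i(x)|\le H,\qquad\Big|\sum_{j\le i}\ell_j-\frac{\Delta t\,i}{n}\Big|\le H,\qquad\Big|\sum_{j>i}\tau_j-\frac{t(n-i)}{n}\Big|\le H,$$

and if at every level $|\ell_i|\le1$ and $z_i$ is within distance $T^2$ of both $x_i$ and $q_i$.

The three sums have variance $O(nW^2+T)=o(H^2)$, and their means are within $O(1)$ of the displayed centers. By Kolmogorov's maximal inequality, the displayed conditions fail with probability $o(1)$. Next, $\mathbb E^*\ell_i^{18}=O((T/n)^9)=O(T^{-9/7})$, so some $|\ell_i|$ exceeds $1$ with probability $O(nT^{-9/7})=o(1)$. By Markov's inequality, a distance condition fails with probability $O(nD/T^4)=o(1)$.

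Both searches reach every typical leaf of positive weight. So the total weight $Y^-$ of the typical leaves satisfies $Y^-\le Y\le Y^+$, and $\mathbb EY^-=(1-o(1))\kappa(t)$ uniformly in $t\le T$.

*Second moment.* Expand $(Y^-)^2$ over ordered pairs of leaves. Group the pairs by the depth $i\in\{0,\dots,n\}$ of their last common ancestor, and drop the requirement that the second leaf be typical. By the Mecke formula and (3), integrating out the second path below depth $i$ replaces its weight by

$$\exp\Big(s_i(x)-\gamma\sum_{j\le i}\ell_j-\sum_{j>i}\tau_j\Big).$$

The first leaf is typical and $\gamma\Delta=1-\rho\le1$, so this is at most $e^{3H-(1-\rho)t}$. Therefore

$$\mathbb E(Y^-)^2\le(n+1)\,e^{3H-(1-\rho)t}\,\kappa(t).$$

For $t\le T$ we have $\kappa(t)=(1+o(1))e^{-t}$. The average of $L$ copies of $Y^-$ thus has mean $(1+o(1))e^{-t}$ and variance at most $(n+1)e^{-H-t}\kappa(t)=o(e^{-2t})$. Its expected distance from $Z$ is at most $\mathbb E(Y^+-Y^-)=o(e^{-t})$. This proves part 2. ∎

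### 4.2 Approximation of Arbitrary Radial Kernels

At any given distance $t$, the terms of (1) with $at$ noticeably larger than $S$ contribute little. We can therefore apply Theorem 1 with $T\approx S$ at every scale.

**Theorem 2 (Update–Query Upper Bound).** *For every $\rho>0$ and $\epsilon$ there is a constant $C$ with the following property. For every profile (1), every $\mu$ and every dimension, there is an $(\epsilon,\mu)$-accurate counter sketch with*

$$U\le Ce^{\rho S+CS^{0.9}}\ln(2/\mu),\qquad Q\le Ce^{S/\rho+CS^{0.9}}\ln(2/\mu).$$

*The expected running times obey the same bounds, multiplied by the time to evaluate $\Gamma$. Moreover, for all $x,q$,*

$$\mathbb E\,|\langle u(x),v(q)\rangle-f(t)|\le\epsilon\,g(t)/100.\tag{4}$$

*Proof.* Accuracy follows from (4) by the triangle and Markov inequalities. Exchanging $u$ and $v$ preserves (4), so we may assume $\rho\le1$. We use $S$ only as an upper bound on $-tg'/g$, so we may also assume that it exceeds a large constant depending on $\rho$ and $\epsilon$. Set $\eta=\epsilon/400$ and $T=S+S^{2/3}$.

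*Choosing scales.* Let $V(a)=\nu((0,a])$, so that $f(t)=\int_0^\infty V(y/t)e^{-y}\,dy$ for $t>0$. Round $V$ down to the set $\{0\}\cup\{\eta\mu(1+\eta)^j:j\ge0\}$. The result $\widetilde V$ satisfies $\widetilde V\le V\le(1+\eta)\widetilde V+\eta\mu$. It has $O(\eta^{-1}\ln(1/(\eta\mu)))$ jumps, of sizes $c_j$ at points $a_j$. Integrating gives

$$0\le f(t)-\sum_jc_je^{-a_jt}\le\eta\,g(t),$$

and this extends to $t=0$ by continuity.

For each $j$, apply Theorem 1 to the distance $a_jt$ and multiply the query weights by $c_j$. Concatenate the resulting sketches. The costs are as claimed, and the left side of (4) is at most

$$2\eta\,g(t)+2\sum_{a_jt>T}c_j\,\kappa(a_jt).$$

It remains to bound the last sum by $\eta g(t)$ for $t>0$.

*The tail.* The definition of $S$ gives $g(s)\le(t/s)^Sg(t)$ for $0<s\le t$. Also $V(a)\le e^{as}f(s)$ for every $s>0$. Taking $a=y/t$ and $s=St/y$, we obtain

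$$V(y/t)\le(ey/S)^S\,g(t)\qquad\text{for }y\ge S.$$

Since $\kappa(y)=\int_y^\infty|\kappa'|$ and $|\kappa'|\le\kappa$,

$$\sum_{a_jt>T}c_j\,\kappa(a_jt)\le g(t)\int_T^\infty(ey/S)^S\kappa(y)\,dy .$$

For $y\ge T$ we have $-y\kappa'(y)/\kappa(y)=y/(1+y/m)\ge T-1\ge S+2$. Hence $y^{S+2}\kappa(y)$ is nonincreasing there, and the integral is at most

$$T\,(eT/S)^S\kappa(T)\le T\exp\Big(1-\frac{(T-S)^2}{2T}\Big).$$

Here we used $T-S-S\ln(T/S)=\int_S^T(1-S/y)\,dy\ge(T-S)^2/(2T)$. The right side is below $\eta$ once $S$ is large. ∎

### 4.3 Optimality

A counter is written by one set of points and read by another. The next theorem limits how quickly the overlap of two sets can change under noise.

**Theorem 3 (Two-Set Inequality).** *Let $P_s$ be a continuous-time Markov chain on a finite set, reversible with respect to positive weights $\pi$ of any total mass. For subsets $\mathcal A,\mathcal B$, let*

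$$I(s)=\sum_{x\in\mathcal A,\ y\in\mathcal B}\pi(x)P_s(x,y),$$

*and suppose $I(s)>0$ for $s>0$. Take $a>\pi(\mathcal A)$ and $b>\pi(\mathcal B)$, and put $\alpha=\ln(a/I(s))$ and $\beta=\ln(b/I(s))$. Then*

$$s\,|I'(s)|\le I(s)\sqrt{\alpha\beta}.\tag{5}$$

*Consequently $(\sqrt\alpha+\sqrt\beta)/\sqrt s$ is nonincreasing in $s$, and for every $\theta>0$,*

$$\ln\frac{I(s)}{I((1+\theta)s)}\le\frac{\theta}{1+\theta}\Big(\sqrt{\alpha\beta}+\frac\theta4\big(\sqrt\alpha+\sqrt\beta\big)^2\Big).\tag{6}$$

*Proof.* By continuity, it suffices to prove (5) with the two indicators replaced by functions $F,G$ with values in $(0,1]$, where $\pi(F)<a$ and $\pi(G)<b$.

Write $P_s=e^{-s\mathcal L}$. Reversibility gives

$$\langle h,\mathcal Lh'\rangle_\pi=\sum_ec_e\,\delta_eh\;\delta_eh',$$

where $e$ runs over the edges with a fixed orientation, $c_e\ge0$, and $\delta_e$ is the difference across $e$.

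Fix $s$. For $0\le r\le s$, put $F_r=P_rF$ and $G_r=P_{s-r}G$. For every $r$,

$$-I'(s)=\sum_ec_e\,\delta_eF_r\;\delta_eG_r .\tag{7}$$

Let $\Phi(r)=\langle F_r,G_r\ln G_r\rangle_\pi$. Then $\Phi(s)\le0$, because $G\le1$. Jensen's inequality with weights $\pi F$ gives $\Phi(0)\ge I(s)\ln(I(s)/\pi(F))\ge-\alpha I(s)$. Differentiating,

$$\Phi'(r)=\sum_ec_e\Big[\delta_e\big(F_r(1+\ln G_r)\big)\,\delta_eG_r-\delta_e(G_r\ln G_r)\,\delta_eF_r\Big].$$

Interpolate $F_r$ and $G_r$ linearly along $e$, obtaining positive functions $\bar F,\bar G$ of $w\in[0,1]$. A direct computation gives

$$\frac{d}{dw}\Big[\bar F(1+\ln\bar G)\,\delta_eG_r-\bar G\ln\bar G\;\delta_eF_r\Big]=(\delta_eG_r)^2\,\frac{\bar F}{\bar G}.$$

Integrating over $w$ and $r$, and summing over edges,

$$\int_0^s\sum_ec_e\int_0^1(\delta_eG_r)^2\,\frac{\bar F}{\bar G}\,dw\,dr=\Phi(s)-\Phi(0)\le\alpha I(s).$$

Exchanging $F$ with $G$, and $r$ with $s-r$, gives

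$$\int_0^s\sum_ec_e\int_0^1(\delta_eF_r)^2\,\frac{\bar G}{\bar F}\,dw\,dr\le\beta I(s).$$

Now integrate (7) over $r\in[0,s]$ and apply the Cauchy–Schwarz inequality with these two bounds. This proves (5).

Let $\sigma=\sqrt\alpha+\sqrt\beta$. Since $\alpha'=\beta'=-I'/I$, inequality (5) gives $\sigma'=\sigma\alpha'/(2\sqrt{\alpha\beta})\le\sigma/(2s)$. So $\sigma/\sqrt s$ is nonincreasing.

Finally, $\alpha-\beta$ is constant in $s$, and

$$2(\alpha+\beta)=\sigma^2+(\alpha-\beta)^2/\sigma^2 .$$

The right side increases with $\sigma^2$ on the range $\sigma^2\ge|\alpha-\beta|$, which always holds. From time $s$ to $(1+\theta)s$, the quantity $\sigma^2$ grows by a factor of at most $1+\theta$. So $2(\alpha+\beta)$ grows by at most

$$\theta\sigma^2-\frac{\theta}{1+\theta}\big(\sqrt\alpha-\sqrt\beta\big)^2=\frac{\theta}{1+\theta}\big(4\sqrt{\alpha\beta}+\theta\sigma^2\big).$$

The growth of $2(\alpha+\beta)$ is four times the left side of (6). ∎

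**Theorem 4 (Update–Query Lower Bound).** *For every profile (1) and every $\mu$ there is a $d_0$ such that, in dimension $d\ge d_0$, every $(1/4,\mu)$-accurate counter sketch satisfies*

$$\big(\sqrt{\ln U}+5\big)\big(\sqrt{\ln Q}+5\big)\ge S .$$

*Proof.* Put $X=\sqrt{\ln U}+3$, $Y=\sqrt{\ln Q}+3$ and $\theta=4/(X+Y)$. Let $t_1$ attain the maximum defining $S$. Set $t_0=t_1/(1+\theta)$ and $g_i=g(t_i)$. Log-convexity gives

$$\ln(g_0/g_1)\ge S\theta/(1+\theta).\tag{8}$$

Add one counter with increment $1$ and query weight $\mu$. The sketch now estimates $K+\mu$ with relative error $1/4$, and its costs are at most $2U$ and $2Q$.

*The hard inputs.* Restrict to a cube $\{0,h\}^d$, scaled so that each differing coordinate adds $d^{-1/2}$ to $t$. Let $P_s$ flip each coordinate at rate $d^{-1/2}$. Call $(x,q)$ an *$s$-pair* if $q$ is uniform and $x\sim P_s(q,\cdot)$.

Given $q$, the distance $t(x,q)$ has mean in $[s-s^2/\sqrt d,\,s]$ and variance at most $s/\sqrt d$. As $d\to\infty$ it converges to $s$ in probability, uniformly for $s\le t_1$. The function $g$ is bounded, uniformly continuous and at least $\mu$. The dimension needed below therefore depends only on $f$ and $\mu$.

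For each $q$, choose a dataset whose frequencies are within a factor $1.1$ of $P_{t_1}(q,\cdot)$. Accuracy and nonnegativity imply that, with probability at least $0.9$,

$$\sum_xP_{t_1}(q,x)\,\langle u(x),v(q)\rangle\le1.1^2\cdot1.25\,(g_1+o(1))\le2g_1 .$$

Replace $v(q)$ by zero whenever this sum exceeds $2g_1$. On a $t_1$-pair, the expectation of $\langle u(x),v(q)\rangle$ is now at most $2g_1$. On a $t_0$-pair, accuracy for one-point datasets shows that $\langle u(x),v(q)\rangle\in[g_0/2,\,2g_0]$ with probability at least $0.8-o(1)\ge3/4$.

*From weights to sets.* On a $t_0$-pair, the terms $u_j(x)v_j(q)$ of size at most $2g_0$ therefore have expected sum at least $3g_0/8$. The expected number of nonzero terms is at most $B=2\min(U,Q)$. So the terms in $(g_0/(8B),\,2g_0]$ have expected sum at least $g_0/4$.

For each counter $j$ and all integers $i,i'$ with $2^{i+i'}\in(g_0/(32B),\,2g_0]$, form the pair of sets

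$$\{x:2^i\le u_j(x)<2^{i+1}\},\qquad\{q:2^{i'}\le v_j(q)<2^{i'+1}\},$$

and give it weight $2^{i+i'}$. Each $i$ is paired with at most $J=7+\log_2B$ values of $i'$, and conversely.

For each pair of nonempty subsets with positive expected total weight, take one copy of the cube, with the uniform measure scaled by that weight. These weights are finite because $U$ is finite. Run $P_s$ within each copy. This is a finite reversible chain. Let $\mathcal A$ be the union of the first sets and $\mathcal B$ the union of the second sets.

Rounding lowers each retained term by a factor of at most $4$ and never raises it. Hence

$$I(t_0)\ge g_0/16,\qquad I(t_1)\le2g_1,\qquad\pi(\mathcal A)\le4g_0JU,\qquad\pi(\mathcal B)\le4g_0JQ .$$

For a finite chain in continuous time, $I(t_0)>0$ implies $I(s)>0$ for all $s>0$.

*Applying the inequality.* Use Theorem 3 at $s=t_0$ with $a=6g_0JU$ and $b=6g_0JQ$. Since $J\le8+\log_2U$ and $\ln(1+z)\le\sqrt z$,

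$$\alpha\le\ln(96JU)\le\ln U+\ln768+\sqrt{\ln U}\le X^2,$$

and likewise $\beta\le Y^2$. Also $I(t_0)/I(t_1)\ge g_0/(32g_1)$ and $\ln32<4$. Combining (6) and (8),

$$S\le XY+\frac\theta4(X+Y)^2+\frac{4(1+\theta)}{\theta}=(X+2)(Y+2).\qquad∎$$

The proof needs only that $\widehat K+\mu$ is a nonnegative read-out. It therefore also covers the rehashed estimator of [CS19], which subtracts $1/(R-1)$, whenever the range satisfies $R\ge1+1/\mu$.

### 4.4 Standard Kernels

**Corollary 1 (Optimal Exponents).** *Fix $\epsilon\le1/5$ and let $\mu\to0$. Call a pair $(\rho_u,\rho_q)$ of nonnegative numbers achievable if accurate sketches with $U\le\mu^{-\rho_u-o(1)}$ and $Q\le\mu^{-\rho_q-o(1)}$ exist in every dimension.*

1. *For $e^{-\|x-q\|_2^2}$ and $e^{-\|x-q\|_1}$, a pair is achievable if and only if $\rho_u\rho_q\ge1$.*
2. *For $e^{-\|x-q\|_2}$, it is achievable if and only if $\rho_u\rho_q\ge1/4$. The same holds for the angular kernel $(1-\angle(x,q)/\pi)^p$ when $p\ge p_0(\epsilon,\mu)$.*
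3. *For any fixed power of the Euclidean or Manhattan $p$-stable LSH kernel, $U,Q=O(\log(1/\mu))$ suffices.*

*Proof.* For $f(t)=e^{-t^b}$ with $b\in\{1,1/2\}$,

$$S=\max_{y>0}\frac{b\,y}{1+\mu e^y}=(b+o(1))\ln(1/\mu).$$

Theorems 2 and 4 give the condition $\rho_u\rho_q\ge b^2$.

For the angular kernel, place the points on a sphere of radius $p/\pi$ and let $r=\|x-q\|_2$. The kernel is at most $e^{-r}$, and it equals $e^{-r-O(r^2/p)}$ for $r\le p/10$. Treating $r\le\ln(20/(\epsilon\mu))$ and larger $r$ separately shows that, for large $p$, it is within $\frac{\epsilon}{20}(e^{-r}+\mu)$ of $e^{-r}$. This transfers the upper bound. It also transfers the lower bound, because the cube of dimension $d_0$ lies on a sphere of any sufficiently large radius in $\mathbb R^{d_0+1}$.

At distance $r$, the $p$-stable kernel of bandwidth $w$ is [DIIM04]

$$k(r)=\frac1r\int_0^w\psi(s/r)\,(1-s/w)\,ds,$$

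where $\psi$ is the decreasing density of the absolute value of a Gaussian or Cauchy variable. So $rk(r)$ is nondecreasing, and the $j$th power of $k$ has $S\le j$. Apply Theorem 2. ∎

## 5 Discussion

### 5.1 Computation–Memory Tradeoff

Theorem 4 shows that no amount of memory takes a counter sketch below the curve. Conversely, the curve is reached with a number of counters independent of $N$ and $d$.

In Theorem 2, any entry of $u$ times any entry of $v$ is at most $e^{3H}$. Rehash the counters universally into $M$ cells. With probability at least $0.98$, the query has at most $100Q$ nonzero entries and the data points have at most $100U$ on average. Collisions then add expected error at most $10^4UQe^{3H}/M$. By (4) and Markov's inequality, $M=O(UQe^{3H}/(\epsilon\mu))$ preserves accuracy. We do not claim that this memory bound is optimal.

### 5.2 Locality Sensitive Filters

Theorem 3 also applies to data-independent near neighbor search. A Euclidean *filter family* is a random pair of sets. Each point lies in the first with probability at most $p_u$ and in the second with probability at most $p_q$. The probability that $x$ lies in the first and $q$ in the second is at least $p_1$ when $\|x-q\|_2\le1$, and at most $p_2$ when $\|x-q\|_2\ge c$. Assume $c>1$ and $0<p_2<p_1$, and define the usual exponents

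$$\varrho_u=\frac{\ln(p_u/p_1)}{\ln(p_q/p_2)},\qquad\varrho_q=\frac{\ln(p_q/p_1)}{\ln(p_q/p_2)}.$$

**Corollary 2 (Filter Lower Bound).** *If families with these parameters exist in every dimension, then*

$$(c^2+1)\sqrt{\varrho_q}+(c^2-1)\sqrt{\varrho_u}\ge2c .$$

*Proof.* Form the union of cubes as in Theorem 4, weighting each pair of sets by its probability. For small $\eta>0$ and $d\to\infty$, we have $I(1-\eta)\ge p_1-o(1)$ and $I(c^2+\eta)\le p_2+o(1)$. Apply the monotonicity in Theorem 3, and let $\eta\to0$, $a\downarrow p_u$ and $b\downarrow p_q$. Dividing by $\sqrt{\ln(p_q/p_2)}$ gives

$$1+\sqrt{1+\varrho_u-\varrho_q}\le c\,\big(\sqrt{\varrho_u}+\sqrt{\varrho_q}\big).$$

Subtract $1$, square, and simplify. ∎

This matches the data-independent constructions of [Laa15, Chr17, ALRW17] along their whole tradeoff. The symmetric point is the bound of [OWZ14]. The tradeoff lower bounds we know of [Chr17, ALRW17] are tight for random data or for data-dependent hashing instead.

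## 6 Conclusion

Up to lower-order terms and a logarithmic factor, the steepness of a radial kernel determines how many counters a nonnegative sketch must write and read. RACE touches $\Theta(1/\mu)$ counters for each such LSH kernel. That exponent is optimal for the Laplacian kernel, but not for the $p$-stable kernels or high powers of the angular kernel.

Our lower bound does not cover general signed weights or nonlinear decoders, and we leave open whether signed weights can beat the curve. The construction is asymptotic, its lower-order factors are large, and we have not evaluated it experimentally.
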